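\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\V{\mathcal V}
\def\Ex{\mathcal E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Minimax change point estimation for the speed of a telegraph process observed at discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process moves on the line at speed $v$ and reverses direction at rate $\lambda$. Its positions are recorded without noise on a grid of mesh $\Delta$. We study a small change of speed, possibly together with a small change of rate, at an unknown grid point away from the ends of the sample. We find the minimax quadratic risk, with its exact asymptotic constant, whatever the size of $\lambda\Delta$. The sample must be long enough and, on coarse grids, the change must not nearly preserve $v^2/\lambda$. While $e^{-\lambda\Delta}$ dominates the squared relative change of $v^2/\lambda$, the risk is $\frac12\Delta^2e^{\lambda\Delta}(e^{\lambda\Delta}-1)$, however small the change of speed. On coarser grids it takes the classical Brownian form, and we determine the transition. The bound is attained without knowledge of the speeds and rates. For bounded $\lambda\Delta$, a change between two grid points is recovered exactly with probability $e^{-\lambda\Delta}+o(1)$, which is optimal.
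\end{abstract}

\newpage

\section{Introduction}

In the random motion of Goldstein (1951) and Kac (1974), a particle travels along the line at speed $v$ and turns back at the jumps of a Poisson process $N$ of rate $\lambda$. If both quantities depend on time, its position is
\begin{equation}\label{model}
X(t)=V_0\int_0^t v(u)(-1)^{N(u)}\,\de u ,
\end{equation}
where $V_0$ is a fair sign independent of $N$. For constant parameters, the law of $X(t)$ can be found in Orsingher (1990). Estimation of $\lambda$ from a grid of mesh $\Delta$ was studied by De Gregorio and Iacus (2008) and Iacus and Yoshida (2007).

De Gregorio and Iacus (2007, 2011) introduced the change point problem for this process. They keep $v$ fixed, let the rate pass from $\lambda_1$ to $\lambda_2$, and apply the least squares method of Bai (1994) to the indicators that an interval contains a switch. For $\Delta\to0$ and a small change, the error in the change time is of order $\lambda_1/(\lambda_2-\lambda_1)^2$. Within that model only the constant can be improved. Indeed, when the rates have a common positive limit, Theorem 3 of Dachian and Yang (2015) gives a lower bound of the same order even if $N$ is fully observed.

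The data analysis of De Gregorio and Iacus (2007), however, leaves that model in two ways: the mesh is not small, and the fitted speed changes too, from $0.61$ to $1.24$ in the Dow-Jones series. This paper determines how far the results can be improved when the speed changes, in their regime of small changes and at any mesh. Put
\begin{equation}\label{notation}
\begin{gathered}
\delta=\log\frac{v_2}{v_1},\qquad \eps=\log\frac{\lambda_2}{\lambda_1},\qquad h=2\delta-\eps,\qquad a=\lambda_1\Delta,\\
p=e^{-a},\qquad J=\frac{h^2}{2},\qquad \kappa=p+J,\qquad s=\frac J\kappa .
\end{gathered}
\end{equation}
Suppose that $\delta\ne0$, $\delta,\eps\to0$, $\delta^2+\eps^2=O(\kappa)$ and $n\kappa\to\infty$, where $n$ is the sample size. For a change at a grid point away from the ends of the sample, we prove that the minimax mean square error is asymptotic to
\begin{equation}\label{main}
\Delta^2\,\frac{(1-p)\,\V(s)}{(p+J)^2}.
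\end{equation}
Here $\V$ is an explicit continuous function with $\V(0)=1/2$ and $\V(1)=16\zeta(3)$. A single estimator, which knows neither the speeds nor the rates, attains \eqref{main} in all regimes.

At high frequency \eqref{main} reduces to $\lambda_1\Delta^3/2$. Thus any change of speed replaces the error $\lambda_1/(\lambda_2-\lambda_1)^2$, which grows as the change shrinks, by one smaller than the mesh. The reason is that an interval without a switch displays the current speed exactly. Such intervals have probability about $p$, and they govern the risk up to the mesh $\lambda_1\Delta=\log(1/J)$, where the change in the variance of the increments takes over.

The case $s=1$ leads to the classical limit experiment of Ibragimov and Khasminskii (1981), whose risk $16\zeta(3)$ was computed by Rubin and Song (1995). Ritov (1990) obtained adaptive efficient estimators of a small change for independent data in a regular family. Our limit experiments belong to the class described by Gushchin {\it et al.} (2018), and the evaluation of $\V$ follows an idea of Novikov and Kordzakhia (2013). The present model is not regular: the increments are dependent, and their laws before and after the change have different atoms and supports. In particular the symmetrized Kullback--Leibler divergence, in which Hore and Ramdas (2026) express localization rates, is infinite. Do {\it et al.} (2026) treat changes of velocity in a different model, a piecewise linear signal in Gaussian noise. We know of no earlier bound for dating a change of speed in \eqref{model}.

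Section \ref{sec:model} sets out the model and the estimator. The lower bound is proved in Section \ref{sec:lower} and attained in Section \ref{sec:upper}. Section \ref{sec:const} evaluates $\V$, and Section \ref{sec:off} treats a change between two sampling times.

\section{Observation scheme and change point estimator}\label{sec:model}

Let $(v(t),\lambda(t))$ equal $(v_1,\lambda_1)$ for $t\le\theta$ and $(v_2,\lambda_2)$ for $t>\theta$. We observe the increments $\eta_i=X(t_i)-X(t_{i-1})$, where $t_i=i\Delta$ and $1\le i\le n$. Until Section \ref{sec:off} we take $\theta=k_0\Delta$, as in De Gregorio and Iacus (2007), with
$$k_0\in K_n=\{k\in\mathbb N:\tau_0n\le k\le(1-\tau_0)n\}$$
for a fixed $\tau_0\in(0,1/2)$. The mesh, speeds and rates may depend on $n$. In the notation \eqref{notation}, we assume that as $n\to\infty$
\begin{equation}\label{A}
\delta\neq0,\qquad \delta\to0,\quad \eps\to0,\qquad \delta^2+\eps^2=O(\kappa),\qquad n\kappa\to\infty .
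\end{equation}
The last two conditions are automatic when $a$ is bounded. The condition $\delta^2+\eps^2=O(\kappa)$ also holds if $\lambda_1=\lambda_2$, or if speed and rate move in opposite directions. It excludes only changes that nearly preserve $v^2/\lambda$ on a coarse grid.

We write $a_j=\lambda_j\Delta$, $p_j=e^{-a_j}$, $q_j=1-p_j$ and $q=1-p$. The letters $c,C$ denote positive constants independent of $n$.

\subsection{The law of the increments}

Let $\xi_i=V_0(-1)^{N(t_{i-1})}\eta_i$. Set $\nu_i=1$ if $N(t_i)-N(t_{i-1})$ is even, and $\nu_i=0$ otherwise. The pairs $O_i=(\xi_i,\nu_i)$ are independent, with a law $P_1$ for $i\le k_0$ and a law $P_2$ for $i>k_0$. The data are a function of $V_0$ and the $O_i$, and $|\eta_i|=|\xi_i|$.

Consider one regime $(v,\lambda)$, with $a=\lambda\Delta$ for the moment, and put $x=\xi/(v\Delta)$. With probability $e^{-a}$ there is no switch and $x=1$. We call such an increment {\it ballistic}. Given $j\ge1$ switches, $(1+x)/2$ is a sum of alternate uniform spacings, so it is beta distributed with parameters $\lceil (j+1)/2\rceil$ and $\lfloor (j+1)/2\rfloor$. Summing over $j$ gives the familiar density of the remaining part,
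\begin{equation}\label{dens}
g_a(x,\nu)=\tfrac12a^{1+\nu}e^{-a}(1+x)^\nu r^{-\nu}I_\nu(r),\qquad |x|<1,\quad r=a\sqrt{1-x^2},
\end{equation}
where $I_\nu$ is the modified Bessel function.

Put $z=\sqrt a\,x$, so that $a-r\ge z^2/2$. Recall that $r^{-\nu}I_\nu(r)\le e^r$ and $I_\nu(r)\sim e^r/\sqrt{2\pi r}$. For $a\ge1$ it follows that
\begin{equation}\label{bounds}
g_a\le a^2(1+x)^\nu e^{r-a},\qquad a^{-1/2}g_a\le Ce^{-z^2/3}.
\end{equation}
For the second inequality, use the Bessel asymptotics on $|x|\le1/2$ and the first inequality elsewhere. Moreover, as $a\to\infty$, $a^{-1/2}g_a(z/\sqrt a,\nu)\to\varphi(z)/2$ locally uniformly, where $\varphi$ is the standard normal density. Including the atom, we obtain
\begin{equation}\label{mom}
Ee^{z^2/4}\le C,\qquad Ez^2\to1,\qquad {\rm Var}(z^2)\to2 .
\end{equation}
Finally, the velocity has covariance $v^2e^{-2\lambda|t-u|}$, so
\begin{equation}\label{sigma}
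\sigma^2:=E\xi^2=\frac{v^2\Delta^2}{a}\left(1-\frac{1-e^{-2a}}{2a}\right).
\end{equation}

We return to two regimes and $a=a_1$. If $a\to\infty$, then $\kappa\to0$ and
\begin{equation}\label{coarse}
\log(\sigma_2^2/\sigma_1^2)=h+o(\sqrt\kappa),\qquad p_2=p+o(\kappa).
\end{equation}
The first relation follows from \eqref{sigma} and \eqref{A}. For the second, $e^{-a/2}\le\sqrt\kappa$ gives $|p_2-p|\le Ca|\eps|e^{-3a/4}\le C\kappa ae^{-a/4}$.

\subsection{The estimator}

Let $m=\lfloor\tau_0n/2\rfloor$. The first and last $m$ increments form two training blocks, numbered $j=1,2$. The indices $m<i\le n-m$ form the central block.

Let $\hat\sigma_j^2$ be the average of $\eta_i^2$ over block $j$. If a value of $|\eta_i|$ occurs at least twice in block $j$, call it $\hat w_j$. Almost surely $\hat w_j=v_j\Delta$ whenever it is defined. Let $k_-$ be the last central index with $|\eta_i|=\hat w_1$, and let $k_++1$ be the first with $|\eta_i|=\hat w_2$. If the index or the corresponding $\hat w_j$ does not exist, put $k_-=m$ or $k_+=n-m$, respectively. Since $v_1\ne v_2$, we have $k_-\le k_0\le k_+$ almost surely. Define
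$$\bar\sigma^2=\frac{\hat\sigma_1^2+\hat\sigma_2^2}2,\qquad \hat h=\frac{\hat\sigma_2^2-\hat\sigma_1^2}{\bar\sigma^2},\qquad \ell_i=\frac{\hat h}2\left(\frac{\eta_i^2}{\bar\sigma^2}-1\right),$$
and
\begin{equation}\label{est}
\hat k=\frac{\sum_{k=k_-}^{k_+}k\,e^{-L_k}}{\sum_{k=k_-}^{k_+}e^{-L_k}},\qquad L_k=\sum_{m<i\le k}\ell_i .
\end{equation}
So the ballistic increments cut out a window, and a Gaussian quasi-likelihood is averaged inside it. Only $\tau_0$ and the data are used.

In the proofs we continue the central block in both directions with fresh independent variables of laws $P_1$ and $P_2$. Let $G_-$ count the consecutive non-ballistic increments at $k_0,k_0-1,\dots$, and let $G_+$ count those at $k_0+1,k_0+2,\dots$. They are independent of each other and of the training blocks, with $P(G_-=j)=p_1q_1^j$ and $P(G_+=j)=p_2q_2^j$. Put $G=\max(G_-,G_+)$. When $a$ is bounded we have $p_j\sim p$ and $q_j\sim q$, and therefore
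\begin{equation}\label{geom}
\frac14E(G_+-G_-)^2\sim\frac q{2p^2},\qquad P(G=j)\le Cqe^{-cj}\quad(j\ge1).
\end{equation}

\subsection{The limit variable}

For a function $S$ and an interval $\mathcal I$, write
$$\mathsf m(S,\mathcal I)=\int_{\mathcal I}ue^{S(u)}\de u\Big/\int_{\mathcal I}e^{S(u)}\de u .$$
Let $W$ be a two-sided standard Brownian motion. For $s\in[0,1]$, let $\Ex_-,\Ex_+$ be exponential variables of rate $1-s$, infinite if $s=1$, independent of each other and of $W$. Put
$$S^{(s)}(u)=\sqrt s\,W(u)-\frac{s|u|}2,\qquad \Xi_s=\mathsf m\big(S^{(s)},(-\Ex_-,\Ex_+)\big),\qquad \V(s)=E\,\Xi_s^2 .$$
Since $\Xi_0=(\Ex_+-\Ex_-)/2$, we have $\V(0)=1/2$. The value $\V(1)=16\zeta(3)$ is the result of Rubin and Song (1995). Our benchmark, in units of the mesh, is
$$R_n=(1-p)\,\V(s)/\kappa^2 .$$

\begin{lemma}\label{tail}
Let $H\geq0$. Suppose that $S(u)\le H-|u|/4$ for all $u$ and $S(u)\ge-H$ for $|u|\le1$. For any interval $\mathcal I\ni0$ of positive length and any $y\ge1$, the probability density proportional to $e^S\mathbf 1_{\mathcal I}$ gives mass at most $8e^{2H-y/4}$ to $\{|u|>y\}$. Hence $|\mathsf m(S,\mathcal I)|\le C(1+H)$. Moreover, $\V$ is continuous and positive on $[0,1]$.
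\end{lemma}

\begin{proof}
If $\mathcal I\subset[-1,1]$ the mass is zero. Otherwise $\int_{\mathcal I}e^S\ge e^{-H}$, whereas $\int_{|u|>y}e^S\le8e^{H-y/4}$. Integrating the tail bound, capped at one, gives the bound on $\mathsf m$.

Realize $\Ex_\pm=e_\pm/(1-s)$ with fixed standard exponentials $e_\pm$. Then $\Xi_s$ is almost surely continuous in $s$. For $s\le3/4$ it is bounded by $4\max e_\pm$. For $s\ge3/4$ the first part applies with $H=1+\sup_u(|W(u)|-|u|/8)$, which has an exponential tail. Dominated convergence gives continuity of $\V$. Positivity holds because $\Xi_s$ is not almost surely zero.
\end{proof}

\begin{lemma}\label{inv}
Let $\kappa\to0$ and $s_\infty\in[0,1]$. For each $n$ let $(D_i,b_i)_{i\ge1}$ be i.i.d., with $b_i\in\{0,1\}$, and suppose that
$$P(b_1=1)/\kappa\to1-s_\infty,\qquad ED_1/\kappa\to\beta,\qquad ED_1^2/\kappa\to s_\infty .$$
Suppose also that $E[D_1^2;F_n]=o(\kappa)$ whenever $P(F_n)\to0$. Then $\sum_{i\le u/\kappa}D_i$ converges in law, for the locally uniform topology, to $\sqrt{s_\infty}\,W(u)+\beta u$. Jointly with it, $\kappa\min\{i:b_i=1\}$ converges to an independent exponential variable of rate $1-s_\infty$. Also, in probability, $\max_{i\le u/\kappa}|D_i|\to0$ and $\sum_{i\le u/\kappa}D_i^2\to s_\infty u$.
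\end{lemma}

\begin{proof}
The last hypothesis implies Lindeberg's condition. Everything except independence therefore follows from the invariance principle for triangular arrays and the geometric law. Whenever $b_i=1$, replace $D_i$ by an independent variable with the law of $D_1$ given $b_1=0$. The modified sequence is independent of $(b_i)$. By the Cauchy--Schwarz inequality, $E|D_1|b_1=o(\kappa)$, and each replacement has absolute mean $O(\sqrt\kappa)$. The partial sums up to $u/\kappa$ thus change by $o_p(1)$, uniformly.
\end{proof}

By passing to subsequences, we assume in the next two sections that $a\to a_\infty\in[0,\infty]$ and $s\to s_\infty\in[0,1]$. Lemma \ref{tail} then gives $R_n\sim q/(2p^2)$ if $a_\infty<\infty$, and $R_n\sim\V(s_\infty)/\kappa^2$ if $a_\infty=\infty$.

\section{The lower bound on the risk}\label{sec:lower}

On a coarse grid, the atoms have exponentially small mass and still affect the risk. We therefore need an expansion of the continuous parts whose squared error is $o(\kappa)$, even when $\kappa$ is of order $e^{-a}$.

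Let $f_j$ be the density of the continuous part of $P_j$ in the variables $(y,\nu)$, where $y=\sqrt a\,\xi/(v_1\Delta)$. Norms are taken in $L^2(\mathbb R\times\{0,1\})$. Put
$$\chi(y,\nu)=\tfrac14(y^2-1)\sqrt{\varphi(y)/2},\qquad\text{so that}\quad \|\chi\|^2=\tfrac18 .$$

\begin{lemma}\label{hell}
Assume \eqref{A} and $a\to\infty$. Then
$$\|\sqrt{f_2}-\sqrt{f_1}-h\chi\|^2=o(\kappa),\qquad \int_{\{f_1f_2=0\}}(f_1+f_2)=o(\kappa).$$
\end{lemma}

\begin{proof}
Let $B=\{|\xi|\le(1-\sqrt\kappa)\min(v_1,v_2)\Delta\}$. On the part of the support of $f_j$ outside $B$ we have $1-|x|\le C\sqrt\kappa$, and so $r=o(a)$. By \eqref{bounds},
$$\int_{B^c}f_j\le C\sqrt\kappa\,e^{-3a/4}\le C\kappa e^{-a/4}=o(\kappa).$$
This proves the second claim. Also $h^2\int_{B^c}\chi^2=o(\kappa)$, so it remains to work on $B$.

For $t\in[1,2]$ let $f_t$ correspond to $v_t=v_1e^{(t-1)\delta}$ and $a_t=ae^{(t-1)\eps}$. Let $x,z,r$ refer to these parameters, so that $z=ye^{-(t-1)h/2}$. By Section \ref{sec:model}, $f_t\le Ce^{-y^2/4}$ and $f_t\to\varphi/2$ pointwise, uniformly in $t$. On $B$ the density $f_t$ is positive and smooth in $t$. With $Q_\nu=I_{\nu+1}/I_\nu$, formula \eqref{dens} gives $\partial_t\log f_t=\delta A+\eps A'$, where
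$$A=-1-\frac{\nu x}{1+x}+\frac{a_t^2x^2}{r}Q_\nu(r),\qquad A'=1+\nu-a_t+rQ_\nu(r).$$

For $|x|\le1/2$, the expansions $Q_\nu(r)=1-(\nu+\frac12)/r+O(r^{-2})$ and $a_t-r=z^2/2+O(z^4/a)$ yield
$$|A-(z^2-1)|+|A'+\tfrac12(z^2-1)|\le C(1+z^4)/\sqrt a .$$
For $|x|>1/2$, the bound $0\le Q_\nu(r)\le r/2$, which follows from the power series, gives $|A|+|A'|\le C(a^2+\nu/(1+x))$. On $B$ we have $1+x\ge\sqrt\kappa$. Hence \eqref{bounds} and $\log(1/\kappa)\le a$ imply
$$\int_{B\cap\{|x|>1/2\}}(A^2+A'^2)f_t\le Ca^2e^{-a_t/8}\big(a^4+\log(1/\kappa)\big)\to0 .$$

By dominated convergence, $A\sqrt{f_t}\,\mathbf 1_B\to4\chi$ and $A'\sqrt{f_t}\,\mathbf 1_B\to-2\chi$ in $L^2$, uniformly in $t$. Therefore
$$(\sqrt{f_2}-\sqrt{f_1})\mathbf 1_B=\frac12\int_1^2(\delta A+\eps A')\sqrt{f_t}\,\mathbf 1_B\,\de t$$
differs from $(2\delta-\eps)\chi$ by $o(|\delta|+|\eps|)=o(\sqrt\kappa)$ in norm.
\end{proof}

\begin{theorem}\label{lower}
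Under \eqref{A},
$$\liminf_{n\to\infty}\ R_n^{-1}\inf_{\tilde k}\max_{k_0\in K_n}E_{k_0}(\tilde k-k_0)^2\ge1 .$$
The infimum is over all real-valued estimators. They may use $v_1,v_2,\lambda_1,\lambda_2$ and the direction of motion at every sampling time.
\end{theorem}

\begin{proof}
Reveal $V_0$ and all the $O_i$. We bound the maximal risk from below by the risk of the posterior mean $k^*$ under a uniform prior on consecutive points of $K_n$.

Under $k_0$, the posterior weight of $k_0+j$, if this point is in the support of the prior, is proportional to
\begin{equation}\label{Z}
Z_j=\mathbf 1_{\{j\le G_+\}}\prod_{i=1}^j\frac{f_1}{f_2}(O_{k_0+i}),\qquad j\ge0 .
\end{equation}
The indicator appears because $P_1$ has no atom at $v_2\Delta$. For $j<0$ the formula is the same, with the two regimes exchanged and $G_-$ in place of $G_+$.

{\it Bounded $a$.} Given at least one switch, the densities of $(\xi/(v_1\Delta),\nu)$ in the two regimes converge almost everywhere to the same probability density. This is clear from \eqref{dens}; for $a_\infty=0$ the limit is uniform on $(-1,1)\times\{0\}$. By Scheff\'e's lemma and $q_1\sim q_2$, each factor in \eqref{Z} tends to one in probability, given that the increment is non-ballistic.

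Take a prior on $M$ points and fix $d<M/2$. Let $k_0$ be at least $d$ steps from both ends of its support. Given $(G_-,G_+)=(g_-,g_+)$ with $g_\pm\le d$, we get $k^*-k_0\to(g_+-g_-)/2$ in probability. Each such event with $g_+\ne g_-$ has probability $O(q)$. So the Bayes risk is at least
$$\Big(1-\frac{2d}M\Big)\,\frac14E\big[(G_+-G_-)^2;\,G\le d\big]-o(q).$$
Divide by $q/(2p^2)$ and let $n$, then $M$, then $d$ tend to infinity. The claim follows from \eqref{geom}.

{\it The case $a\to\infty$.} Under $P_2$, put $\omega=\sqrt{f_1/f_2}-1$ for a non-ballistic increment and $\omega=0$ for a ballistic one. Lemma \ref{hell} and \eqref{coarse} give
$$E\omega^2=\frac J4+o(\kappa),\qquad 2E\omega=-\|\sqrt{f_2}-\sqrt{f_1}\|^2+p_2-p_1=-\frac J4+o(\kappa).$$
If $P_2(F_n)\to0$, then $E[\omega^2;F_n]\le2h^2\int_{F_n}\chi^2+o(\kappa)=o(\kappa)$, since $f_2\to\varphi/2$ in $L^1$. Thus Lemma \ref{inv} applies to $D=2\omega$, with $b$ the ballistic indicator and $\beta=-s_\infty/4$.

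Now $2\log(1+\omega)=2\omega-\omega^2+O(|\omega|^3)$ for small $\omega$. Hence the logarithm of the product in \eqref{Z}, at $j=\lfloor u/\kappa\rfloor$, converges to $S^{(s_\infty)}(u)$, jointly with $\kappa G_+\to\Ex_+$. The same holds, independently, to the left of $k_0$.

Take a prior on $\lfloor M/\kappa\rfloor$ points, which is possible because $n\kappa\to\infty$. If the relative position of $k_0$ in its support tends to $t\in(0,1)$, the continuous mapping theorem gives
$$\kappa(k^*-k_0)\stackrel d\to\Xi^{M,t}:=\mathsf m\big(S^{(s_\infty)},(-\Ex_-,\Ex_+)\cap(-tM,(1-t)M)\big).$$
By Fatou's lemma, the lower limit of $\kappa^2$ times the Bayes risk is at least $\int_0^1E(\Xi^{M,t})^2\de t$. As $M\to\infty$, $\Xi^{M,t}\to\Xi_{s_\infty}$ almost surely. A second use of Fatou's lemma gives the bound $\V(s_\infty)$.
\end{proof}

\section{Asymptotic distributions and efficiency}\label{sec:upper}

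We now show that \eqref{est} attains the bound, although it uses only the absolute increments.

\begin{theorem}\label{upper}
Under \eqref{A},
$$\max_{k_0\in K_n}\big|R_n^{-1}E_{k_0}(\hat k-k_0)^2-1\big|\to0 .$$
For any sequence $k_0\in K_n$ the following limits hold.
\begin{itemize}
\item[(i)] If $a\to a_\infty<\infty$, then $\hat k-k_0$ converges in law to half the difference of two independent geometric variables on $\{0,1,\dots\}$ with success probability $e^{-a_\infty}$.
\item[(ii)] If $a\to\infty$ and $s\to s_\infty$, then $\kappa(\hat k-k_0)\stackrel d\to\Xi_{s_\infty}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix any sequence $k_0\in K_n$. Let $\mathcal T$ be the event that both $\hat w_1$ and $\hat w_2$ exist. Then
\begin{equation}\label{ties}
P(\mathcal T^c)\le\sum_{j=1,2}(1+mp_j)q_j^{m-1}.
\end{equation}
The window $[k_-,k_+]$ always contains $[k_0-G_-,k_0+G_+]\cap[m,n-m]$, and on $\mathcal T$ it equals this set. In particular $|\hat k-k_0|\le G$ on $\mathcal T$. Note also that $k_0$ is at least $m$ steps from both $m$ and $n-m$.

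{\it Bounded $a$.} By \eqref{ties}, $n^2P(\mathcal T^c)=o(q)$, so $\mathcal T^c$ is negligible. The ratios $\eta_i^2/\sigma_j^2$ are bounded and $\sigma_2/\sigma_1\to1$. By Chebyshev's inequality, the event
$$\mathcal A=\{|\hat\sigma_j^2/\sigma_j^2-1|\le m^{-1/4},\ j=1,2\}$$
has probability tending to one. On $\mathcal A$, all $|\ell_i|$ are bounded by a deterministic sequence tending to zero.

Since $G$ is independent of the training blocks, $\mathcal T\cap\mathcal A^c$ contributes at most $P(\mathcal A^c)EG^2=o(q)$ to the risk. For fixed $d$, on $\mathcal T\cap\mathcal A\cap\{G\le d\}$ we have, uniformly,
$$\hat k-k_0=\tfrac12(G_+-G_-)+o(1)\mathbf 1_{\{G\ge1\}} .$$
By \eqref{geom}, $E[G^2;G>d]/q$ is uniformly small for large $d$. This proves (i) and $E(\hat k-k_0)^2\sim q/(2p^2)$.

{\it The case $a\to\infty$.} This time let
$$\mathcal A=\{|\hat\sigma_j^2/\sigma_j^2-1|\le\sqrt\kappa\,(n\kappa)^{-1/4},\ j=1,2\}.$$
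By \eqref{mom} and Bernstein's inequality, $P(\mathcal A^c)\le4e^{-c\sqrt{n\kappa}}$. As $|\hat k-k_0|\le n$, this event contributes $o(1)$ to $\kappa^2E(\hat k-k_0)^2$.

Condition on the training blocks. All the estimates that follow are uniform on $\mathcal A$. By \eqref{coarse},
$$\hat h=h+o(\sqrt\kappa),\qquad \sigma_j^2/\bar\sigma^2-1=(-1)^jh/2+o(\sqrt\kappa).$$
The $\ell_i$ are conditionally independent. By \eqref{mom}, in regime $j$ the variables $\ell_i/\sqrt\kappa$ are uniformly subexponential, and
\begin{equation}\label{lmom}
\begin{gathered}
E\ell_i=(-1)^j\frac J2+o(\kappa),\qquad E\ell_i^2=J+o(\kappa),\\
\log Ee^{t\ell_i}\le tE\ell_i+Ct^2\kappa\qquad(|t|\le1).
\end{gathered}
\end{equation}

Let $S_j=L_{k_0}-L_{k_0+j}$, continued to all $j\in\mathbb Z$ with the fresh variables, and let $S_n^\circ(u)=S_{\lfloor u/\kappa\rfloor}$. Lemma \ref{inv}, with $\beta=-s_\infty/2$ on each side, shows that
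$$(S_n^\circ,\kappa G_-,\kappa G_+)\stackrel d\to(S^{(s_\infty)},\Ex_-,\Ex_+).$$
Furthermore,
$$\kappa(\hat k-k_0)=\mathsf m(S_n^\circ,\mathcal I_n)-\frac\kappa2,\qquad \mathcal I_n=\big[\kappa(k_--k_0),\,\kappa(k_++1-k_0)\big).$$

Suppose first that $s_\infty<1$. Then $mp_j$ is of order $n\kappa$, so \eqref{ties} gives $(n\kappa)^2P(\mathcal T^c)\to0$. On $\mathcal T$, the interval $\mathcal I_n$ converges to $(-\Ex_-,\Ex_+)$, because $\kappa m\to\infty$. This gives (ii). The second moments converge because $\kappa G$ has a bounded fourth moment.

Suppose next that $s_\infty=1$. By \eqref{lmom}, for a small fixed $t>0$ the process $\exp\{t(S_j+\kappa|j|/4)\}$ is a supermartingale in each direction. The maximal inequality shows that $\sup_j(S_j+\kappa|j|/4)$ has an exponential tail, uniformly in $n$. By \eqref{lmom} and Doob's inequality, so does $\max_{|j|\le1+1/\kappa}|S_j|$. Hence $S_n^\circ$ satisfies the hypotheses of Lemma \ref{tail} with a variable $H_n$ whose moments are all bounded.

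Both ends of $\mathcal I_n$ escape to infinity in probability, whether or not $\mathcal T$ occurs. The tail bound of Lemma \ref{tail} lets us truncate $\mathcal I_n$ to a large fixed interval, which proves (ii). The bound $|\mathsf m(S_n^\circ,\mathcal I_n)|\le C(1+H_n)$ gives convergence of the second moments.
\end{proof}

Theorems \ref{lower} and \ref{upper} prove \eqref{main}. Since $s=Je^a/(1+Je^a)$, there are three regimes.

\begin{corollary}
Under \eqref{A}, the minimax mean square error for $\theta=k_0\Delta$, $k_0\in K_n$, is asymptotic to
$$
\begin{cases}
\frac12\Delta^2e^{a}(e^{a}-1), & \text{if } Je^a\to0,\\[3pt]
\Delta^2\,\V\big(\frac{x}{1+x}\big)\big/(p+J)^{2}, & \text{if } Je^a\to x\in(0,\infty),\\[3pt]
16\zeta(3)\,\Delta^2/J^{2}, & \text{if } Je^a\to\infty .
\end{cases}
$$
In particular, it is asymptotic to $\lambda_1\Delta^3/2$ when $\lambda_1\Delta\to0$.
\end{corollary}

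\begin{remark}
In their applications, De Gregorio and Iacus (2007) compare $|\eta_i|/\Delta$ with an averaged speed. Consider the deterministic version of this rule. Let $a\to a_\infty\in(0,\infty)$, and take a threshold $w$ such that $w/v_1$ has a limit in $(0,1)$. The indicators $\mathbf 1_{\{|\eta_i|<w\Delta\}}$ are independent. By \eqref{dens}, their means in the two regimes stay away from $0$ and $1$ and differ by $O(|\delta|+|\eps|)$. Two change points at distance $c\min\{n,(\delta^2+\eps^2)^{-1}\}$ therefore give laws within $1/2$ in total variation. Every estimator based on these indicators has a worst-case error of at least this diverging order, whereas $\hat k-k_0=O_p(1)$.
\end{remark}

\section{The constant in the critical regime}\label{sec:const}

We use the following identity of Yor (1992). Let $\mu\in\mathbb R$, and let $\Ex$ be exponential with rate $\gamma>0$ and independent of $W$. Then
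\begin{equation}\label{yor}
\int_0^{\Ex}e^{W(u)-\mu u}\de u\stackrel d=\frac{2\,\mathsf B}{\mathsf G},\qquad \alpha=\sqrt{\mu^2+2\gamma}-\mu,\quad\beta=\sqrt{\mu^2+2\gamma}+\mu .
\end{equation}
Here $\mathsf B$ is beta with parameters $(1,\alpha)$, and $\mathsf G$ is an independent standard gamma variable of shape $\beta$. Write $\psi=\Gamma'/\Gamma$.

\begin{theorem}
For $0<s\le1$, put $\rho=\sqrt{2/s-7/4}$ and $b=\rho+1/2$. Then
\begin{multline*}
\V(s)=\frac1{2s^2\rho^3}\bigg\{(4\rho^2+1)\psi'(b)+\rho(4\rho^2-1)\psi''(b)\\
+8\pi\rho\int_0^\infty\frac{({\rm Im}\,\psi(b+iy))^2}{\sinh^2\pi y}\,\de y\bigg\}.
\end{multline*}
\end{theorem}

\begin{proof}
By continuity we may take $s<1$. After a change of time scale, $s^2\V(s)=E\,\Xi^2$, where $\Xi=\int uZ/\int Z$ and
$$Z(u)=e^{W(u)-|u|/2}\mathbf 1_{\{-\Ex_-<u<\Ex_+\}}.$$
The rate of $\Ex_\pm$ is now $\gamma=(1-s)/s$, so that $\rho^2=1/4+2\gamma$.

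For $F\ge0$, Girsanov's theorem and the lack of memory of $\Ex_\pm$ give
$$E\big[Z(u)F\big(Z(u+\cdot)/Z(u)\big);\,Z(u)>0\big]=E[F(Z);\,Z(-u)>0].$$
Take $F(Z)=Z(-u)\,\Xi^2/\int Z$ and integrate in $u$. This yields
$$E\,\Xi^2=E\,\frac{\int(u-\Xi)^2Z(u)\de u}{\int Z(u)\de u}=\Lambda''(0),\qquad \Lambda(t)=E\log\int e^{tu}Z(u)\,\de u .$$
Differentiation under the expectation is allowed because the first two derivatives are bounded by powers of $\Ex_-+\Ex_+$.

Split the last integral at zero as $Y_++Y_-$. These variables are independent and of the form \eqref{yor}, with $\mu_\pm=\frac12\mp t$. Let $\alpha_\pm,\beta_\pm$ be their parameters, and note that
$$\sqrt{\mu_\pm^2+2\gamma}=\rho\mp\frac t{2\rho}+\frac{\gamma t^2}{\rho^3}+O(t^3).$$
The Fourier representation of $\log\cosh$ gives
\begin{equation}\label{split}
\log(Y_++Y_-)=\log2+\frac12\log(Y_+Y_-)+\int_0^\infty\frac{1-{\rm Re}\,(Y_+/Y_-)^{iy}}{y\sinh\pi y}\,\de y .
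\end{equation}
Since $E\log Y_\pm=\log2+\psi(1)-\psi(1+\alpha_\pm)-\psi(\beta_\pm)$, the middle term contributes
\begin{equation}\label{part1}
-\Big(2+\frac1{2\rho^2}\Big)\psi''(b)-\frac{4\gamma}{\rho^3}\psi'(b)
\end{equation}
to $\Lambda''(0)$. Next, \eqref{yor} gives
$$E(Y_+/Y_-)^{iy}=\frac{\pi y}{\sinh\pi y}\,e^{\Phi(iy)-\Phi(0)},\qquad \Phi(z)=\log\frac{\Gamma(\beta_+-z)\,\Gamma(\beta_-+z)}{\Gamma(1+\alpha_--z)\,\Gamma(1+\alpha_++z)}.$$
Expanding in $t$, we find
$$\Phi(z)=\frac t\rho\{\psi(b+t+z)-\psi(b-t-z)\}+O(t^3).$$
So the integral in \eqref{split} contributes
\begin{equation}\label{part2}
\int_0^\infty\frac\pi{\sinh^2\pi y}\Big\{\frac4{\rho^2}\big({\rm Im}\,\psi(b+iy)\big)^2+\frac4\rho\big(\psi'(b)-{\rm Re}\,\psi'(b+iy)\big)\Big\}\de y .
\end{equation}
Here we may differentiate under the integral. Indeed, the $t$-derivatives of ${\rm Re}\,e^{\Phi(iy)-\Phi(0)}$ are $O(y^2)$ at zero and, by Stirling's formula, grow at most polynomially.

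Finally, we use
$$\psi'(b+iy)=\int_0^\infty\frac{ue^{-(\rho+iy)u}}{2\sinh(u/2)}\de u,\qquad \int_0^\infty\frac{\pi(1-\cos uy)}{\sinh^2\pi y}\de y=\frac u2\coth\frac u2-1 .$$
After an integration by parts in $u$, they give
$$\int_0^\infty\frac{\pi\{\psi'(b)-{\rm Re}\,\psi'(b+iy)\}}{\sinh^2\pi y}\,\de y=\psi'(b)+\rho\psi''(b).$$
Adding \eqref{part1} and \eqref{part2}, and substituting $2\gamma=\rho^2-1/4$, proves the formula.
\end{proof}

\section{A change between two sampling times}\label{sec:off}

We now allow $\theta\in(t_{i_0-1},t_{i_0})$. If this interval contains no switch, then
$$|\eta_{i_0}|=v_1(\theta-t_{i_0-1})+v_2(t_{i_0}-\theta),$$
which determines $\theta$ once $i_0$ is known. Suppose that $\hat w_1,\hat w_2$ exist and that exactly one index $i$ with $k_-<i\le k_+$ has $|\eta_i|$ strictly between them. In that case put
$$\hat\theta=t_{i-1}+\Delta\,\frac{\hat w_2-|\eta_i|}{\hat w_2-\hat w_1}.$$
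Otherwise put $\hat\theta=\hat k\Delta$.

\begin{theorem}
(i) For every $n$, all speeds and rates, and every estimator $\tilde\theta$, we have $P_\theta(\tilde\theta=\theta)\le\max(p_1,p_2)$ for all but countably many $\theta\in(0,n\Delta)$.

(ii) If $a$ is bounded, $\delta\ne0$ and $\delta,\eps\to0$, then $P_\theta(\hat\theta=\theta)\ge e^{-a}-o(1)$, uniformly over the points $\theta\in[\tau_0n\Delta,(1-\tau_0)n\Delta]$ that are not on the grid.
\end{theorem}

\begin{proof}
Let $\theta$ be off the grid, and let $F_\theta$ be the event that its interval contains no switch. The probability of $F_\theta$ lies between $p_1$ and $p_2$.

(i) Given $V_0$ and the number of switches in each interval, the increments are independent. An increment containing a switch has a density, since it is a strictly monotone, piecewise linear function of its last switching time. Let $\varrho$ be Lebesgue measure plus unit masses at $\pm v_1\Delta$ and $\pm v_2\Delta$. On $F_\theta^c$, the law of the data is therefore absolutely continuous with respect to $\varrho^{\otimes n}$. This measure is $\sigma$-finite and does not depend on $\theta$. The sets $\{\tilde\theta=\theta\}$ are disjoint, so all but countably many are $\varrho^{\otimes n}$-null. For those $\theta$ we have $P_\theta(\tilde\theta=\theta)\le P_\theta(F_\theta)$.

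(ii) By \eqref{ties}, $P(\mathcal T)\to1$. On $\mathcal T$, the indices in $(k_-,k_+]$ consist of $i_0$ and parts of the two adjacent non-ballistic runs, whose lengths have bounded means. By \eqref{dens}, a non-ballistic increment has absolute value between $v_1\Delta$ and $v_2\Delta$ with conditional probability $O(|\delta|)$. So, with probability tending to one, no index other than $i_0$ qualifies. If $F_\theta$ also occurs, then $\hat\theta=\theta$. Since $p_2-p\to0$, the claim follows.
\end{proof}

\begin{remark}
Like the switch indicators of De Gregorio and Iacus (2007), our estimators rely on exact positions. The lower bound of Theorem \ref{lower} remains valid under rounding or independent measurement noise, but we do not claim that it is then attained.
\end{remark}

\end{document}
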